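# Variable selection with Hamming loss under arbitrary hereditary constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in the Gaussian mean model when the nonzero components are separated from 0 by a constant $a>0$ and the support belongs to an arbitrary family of sets that is closed under taking subsets. For every such family and every $a$, we determine the minimax Hamming risk up to absolute constants. It is the sum of two terms. One is the risk that remains when all other labels are revealed before each decision. The other is the expected size of the largest admissible support on which pure noise exceeds $a$. For strong positive signals, the first term gives the exact asymptotics of both the minimax risk and the minimax probability of wrong recovery. We deduce necessary and sufficient conditions for almost full and exact recovery, with no further assumption on the family. We also show that coordinatewise thresholding is minimax up to the sharp factor 2 under every matroid constraint.

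## 1 Introduction

In many selection problems, more is known about the relevant variables than a bound on their number. They may occupy few groups, form a matching or a forest, or lie on an unknown path. These constraints share one property with ordinary sparsity: a subset of an admissible support is admissible. The aim of this paper is to find the minimax risk from this property alone.

We observe
$$X_j=\theta_j+\xi_j,\qquad j\in[d]=\{1,\dots,d\},$$
where the $\xi_j$ are i.i.d. standard Gaussian. A known noise level $\sigma$ is handled by replacing $a$ with $a/\sigma$ below. Let $\mathcal F$ be a *hereditary* family of subsets of $[d]$, which means that $T\subseteq S\in\mathcal F$ implies $T\in\mathcal F$. We assume without loss of generality that $\mathcal F$ contains all singletons, and we set $s=\max_{S\in\mathcal F}|S|$. With $S(\theta)=\{j:\theta_j\ne0\}$, define
$$\Theta(\mathcal F,a)=\{\theta: S(\theta)\in\mathcal F,\ |\theta_j|\ge a\text{ for all }j\in S(\theta)\}.$$
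Let $\Theta^+(\mathcal F,a)$ consist of the vectors in $\Theta(\mathcal F,a)$ with nonnegative components.

A selector is a possibly randomized estimator $\hat\eta\in\{0,1\}^d$ of $\eta=(I(\theta_j\ne0))_{j\in[d]}$, and $|\hat\eta-\eta|$ is its Hamming loss. We study
$$R=\inf_{\hat\eta}\sup_{\theta\in\Theta(\mathcal F,a)}\mathbf E_\theta|\hat\eta-\eta|,\qquad R^+=\inf_{\hat\eta}\sup_{\theta\in\Theta^+(\mathcal F,a)}\mathbf E_\theta|\hat\eta-\eta|,$$
and the minimax probability of wrong recovery $Q^+=\inf_{\hat\eta}\sup_{\theta\in\Theta^+(\mathcal F,a)}\mathbf P_\theta(\hat\eta\ne\eta)$.

The family of all sets with at most $s$ elements is well understood. Following the phase diagrams of [8, 10], Butucea, Ndaoud, Stepanova and Tsybakov [5] computed the minimax risk $s\Psi_+(d,s,a)$ of *separable* selectors, those for which $\hat\eta_j$ depends only on $X_j$. They showed that other selectors gain little, and derived sharp conditions for almost full and exact recovery. The minimax selector for exactly $s$ signals of known size was found in [4]. The limiting risk at the boundary of almost full recovery was found in [2].

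Less is known under structural constraints. Particular classes have been treated separately; see, for example, [14] for double sparsity. For an arbitrary finite set of means, Krishnamurthy [12] bounds the minimax probability of error and locates the critical signal strength up to a constant factor. Planted subgraphs in Bernoulli noise are studied in [16, 13]. The general result closest to ours is due to Lee, Pernice, Rajaraman and Zadik [13]. For an arbitrary planted monotone property, they determine up to a constant factor the noise density at which a given fraction of the support can be recovered. These general results do not give the order of the Hamming risk when it is a vanishing fraction of $s$.

The formula of [5] is a sum of errors of two-point tests, one test per coordinate. We ask whether the risk can be reduced to such tests for every hereditary family. Our answer is that
$$R^+\asymp R\asymp L+N \tag{1}$$
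for all $d$, $\mathcal F$ and $a$, with absolute constants. Here $L$ is the minimax risk of a statistician who is told all the other labels before deciding on each coordinate. The term $N$ is the expected size of the largest $S\in\mathcal F$ such that $\xi_j\ge a$ for all $j\in S$. When $a-\sqrt{2\log d}\to\infty$, knowing the other labels brings asymptotically nothing, and
$$R^+\sim L,\qquad Q^+\sim1-e^{-L}.$$

Section 2 contains the nonasymptotic bounds. Section 3 examines when separable selectors remain nearly optimal. Section 4 gives the phase transitions and examples. For instance, selecting a subset of an unknown monotone lattice path turns out to be as easy, up to a constant factor in the risk, as if the path were known. The proofs are in the Appendix.

Several tools come from other areas. Revealing all labels but one is a standard source of lower bounds, known to be sharp in community detection [1, 19]. The dual description of $L$ resembles the orientation of one-inclusion graphs [9]. Revealing the observations in a random order follows [15]. Our lower bound uses spread priors, as in [7, 16, 13].

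## 2 Nonasymptotic minimax bounds

We denote by $\varphi$ and $\Phi$ the standard Gaussian density and distribution function, and by $\xi$ a standard Gaussian variable. The letters $c,C$ stand for positive absolute constants that may change from line to line. We write $T+j$ for $T\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$.

The Bayes error of testing $\theta_j=0$ against $\theta_j=a$, when the alternative has prior probability $q$, is
$$\psi(q)=\min_{t\in[-\infty,\infty]}\{q\Phi(t-a)+(1-q)\Phi(-t)\}.$$
The minimum is attained at $t(q)=a/2+a^{-1}\log(1/q-1)$. Set $\Psi(q)=\psi(q)/q$, so that $\Psi(s/d)$ is the function $\Psi_+(d,s,a)$ of [5].

For a random set $S$ with law $\mu$ on $\mathcal F$, define
$$J(\mu)=\sum_{j=1}^d\mathbf E\,\psi\big(\mathbf P(j\in S\mid S-j)\big),\qquad L=\max_\mu J(\mu).$$
We call $L$ the *local risk*. It can be computed on the graph with vertex set $\mathcal F$ whose edges join $T$ to $T+j$, for $j\notin T$ and $T+j\in\mathcal F$. Attach a threshold $t(T,j)\in[-\infty,\infty]$ to each edge, and put $t(T,j)=\infty$ if $T+j\notin\mathcal F$. The *load* of $S\in\mathcal F$ is
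$$\ell_{\mathbf t}(S)=\sum_{j\in S}\Phi\big(t(S-j,j)-a\big)+\sum_{j\notin S}\Phi\big(-t(S,j)\big).$$
This is the risk of thresholding each $X_j$ with the other labels known, when all signals equal $a$.

Let $W_p$ be the random set containing each $j\in[d]$ independently with probability $p$. Define
$$\operatorname{rk}(U)=\max\{|S|:S\in\mathcal F,\ S\subseteq U\},\qquad M(p)=\mathbf E\operatorname{rk}(W_p),\qquad N=M(\Phi(-a)),$$
with $M(p)=s$ for $p\ge1$.

**Lemma 2.1.**

(i) *We have $L=\min_{\mathbf t}\max_{S\in\mathcal F}\ell_{\mathbf t}(S)$.*

(ii) *For any nonempty hereditary $\mathcal F'\subseteq\mathcal F$ and $p\in(0,1)$,*
$$L\ge\Psi(p)\,\mathbf E\big[|W_p|\,\big|\,W_p\in\mathcal F'\big].$$
*In particular, $L\ge s\Phi(-a/2)$.*

(iii) *If $\lambda_{\max}$ is the largest adjacency eigenvalue of the graph above, then $L\le\lambda_{\max}\Phi(-a/2)$. For fixed $\mathcal F$, the two sides are asymptotically equivalent as $a\to\infty$.*

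The main result is the following.

**Theorem 2.1.** *For any hereditary family $\mathcal F$ and any $a>0$,*
$$c\,(L+N)\le R^+\le R\le C\,(L+N).$$

Neither term can be omitted. For $d=1$, we have $N=\Phi(-a)$ and $L=\Phi(-a/2)$. In the other direction, let $\mathcal F$ consist of the sets contained in one of $m$ disjoint groups of size $s$. The thresholds $t(\emptyset,j)=\infty$, and $a/2$ on all other edges, give $L\le1+s\Phi(-a/2)$. On the other hand, $N\to s$ as $m\to\infty$.

The next theorem has explicit constants and is the source of our exact asymptotics. Set $h(x)=-x\log x-(1-x)\log(1-x)$.

**Theorem 2.2.** *For any hereditary $\mathcal F$, any $a>0$ and any $\tau\ge a/2$,*
$$L\le R^+\le\frac{\big(L^{1/3}+2\,[d\,h(\Phi(-\tau))]^{1/3}\big)^3}{\Phi(a-\tau)}. \tag{2}$$
*Moreover, $Q^+\ge1-e^{-L}$.*

The last inequality concerns all selectors. The corresponding bound in [5, Theorem 2.6] is $s\Psi_+/(1+s\Psi_+)$ and is restricted to separable ones.

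It is useful to have bounds that involve no optimization over priors. Let $\Lambda=\exp(a\xi-a^2/2)$ be the likelihood ratio of one observation of pure noise, and put
$$\Delta(p)=\frac a2+\frac{\log p}a,\qquad w=\sup_{0<p\le1}M(p)\,\Phi(-\Delta(p)).$$
Since $\mathbf P(\Lambda\ge p)=\Phi(-\Delta(p))$, the number $w$ is the weak $L^1$ norm of the random variable $M(\Lambda)$.

**Theorem 2.3.** *For any hereditary $\mathcal F$ and any $a>0$,*
$$c\,w\le R^+\le R\le C\,\mathbf EM(\Lambda)\le C\,w\log(es/w).$$

Thus the risk lies between the weak and the strong $L^1$ norms of $M(\Lambda)$. As $w\ge s\Phi(-a/2)$, these norms differ by a factor of at most $C(1+a^2)$.

**Remark 2.1.** The upper bounds are statistical. Their proofs use the minimax theorem and exact optimization over $\mathcal F$, and we make no claim about computation time or adaptation to $a$.

## 3 Separable selectors

Let $R^+_{\rm sep}$ be the minimax risk over $\Theta^+(\mathcal F,a)$ among separable selectors. Let $\mathcal P$ be the convex hull of the indicator vectors of the members of $\mathcal F$. The proof of Lemma 2.1(i), with thresholds not depending on $T$, gives
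$$R^+_{\rm sep}=\max_{x\in\mathcal P}\sum_{j=1}^d\psi(x_j). \tag{3}$$
Suppose that $s\le d/2$ and $(s/d,\dots,s/d)\in\mathcal P$. The latter holds whenever the symmetry group of $\mathcal F$ is transitive on $[d]$. Then Jensen's inequality gives $R^+_{\rm sep}=s\Psi(s/d)$, so a separable selector gains nothing from the structure. The following result says when other selectors can.

**Theorem 3.1.** *Assume that $s\le d/2$ and $(s/d,\dots,s/d)\in\mathcal P$. Set $\omega=M(s/d)/s$. Then*
$$c\,\omega\le\inf_{a>0}\frac{R^+}{R^+_{\rm sep}}\le C\sqrt\omega .$$

For such families, separable selectors are rate optimal uniformly in $a$ if and only if a random set of expected size $s$ contains an admissible support of expected size comparable to $s$.

For matroids we need no symmetry, and we obtain the best constant. This case includes the classes of [5], quotas on nested groups of variables, and forests in any graph.

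**Theorem 3.2.** *If $\mathcal F$ is the family of independent sets of a matroid, then for any $a>0$,*
$$R^+\le R^+_{\rm sep}\le2L\le2R^+.$$
*The factor 2 in $R^+_{\rm sep}\le2R^+$ cannot be decreased.*

## 4 Asymptotic analysis. Phase transitions

We now let $(d,\mathcal F,a)$ vary along an arbitrary sequence. As in [5], *almost full recovery* is possible if $R/s\to0$, and *exact recovery* is possible if $R\to0$. By Theorem 2.1, replacing $R$ with $R^+$ gives the same notions. For $\varepsilon\in(0,1)$, set
$$p_\varepsilon=\min\{p:M(p)\ge\varepsilon s\}.$$

**Theorem 4.1.** *Almost full recovery is possible if and only if*
$$a-\sqrt{2\log(1/p_\varepsilon)}\to\infty\quad\text{for every fixed }\varepsilon\in(0,1).$$

**Theorem 4.2.**

(i) *If $a-\sqrt{2\log d}\to\infty$, then*
$$\frac{R^+}{L}\to1\qquad\text{and}\qquad\frac{Q^+}{1-e^{-L}}\to1.$$

(ii) *Exact recovery is possible if and only if $L\to0$, and this is also equivalent to $Q^+\to0$. In that case the assumption of* (i) *holds.*

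**Example 4.1 (ordinary sparsity).** Let $\mathcal F=\{S:|S|\le s\}$ with $s\le d/2$. Then $M(p)\asymp\min(s,dp)$, and Theorem 4.1 gives the known condition $a-\sqrt{2\log(d/s)}\to\infty$.

The binomial variable $|W_{s/d}|$ has median $s$, and $\mathbf E(s-|W_{s/d}|)_+\le\sqrt s/2$. Hence Lemma 2.1(ii) and (3) give
$$(s-\sqrt s)\Psi_+\le L\le s\Psi_+.$$
If $s\to\infty$ and $a-\sqrt{2\log d}\to\infty$, the minimax probability of wrong recovery among all selectors is therefore equivalent to $1-\exp(-s\Psi_+)$.

**Example 4.2 (an unknown path).** Let the variables be indexed by $[n]^2$, and let $\mathcal F$ consist of all subsets of monotone lattice paths. These are the chains of the coordinatewise order, and $s=2n-1$. Detection of such paths was studied in [3]. We show in the Appendix that
$$R^+\asymp R\asymp n\,\Phi(-a/2)\qquad\text{for all }n\ge1,\ a>0. \tag{4}$$
If the path were known, the minimax risk for positive signals would be $(2n-1)\Phi(-a/2)$. Not knowing it costs only a constant factor, at every signal strength.

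In particular, almost full recovery is possible as soon as $a\to\infty$. Separable selectors need $a-\sqrt{2\log n}\to\infty$, since (3) applied to the average of the $n$ rows gives $R^+_{\rm sep}\ge n\Psi(1/n)$.

**Example 4.3 (matchings).** Let $\mathcal F$ be the family of matchings in the complete bipartite graph $K_{n,n}$. Let $a^2=2r\log n$ with fixed $r>1$, and put $\gamma=(r-1)/(2r)$. Here $R^+_{\rm sep}=n\Psi(1/n)$. We show in the Appendix that, as $n\to\infty$,
$$R^+\sim\frac{(1-\gamma)^{1-\gamma}(2\gamma)^{2\gamma}}{(1+\gamma)^{1+\gamma}}\;n\Psi(1/n). \tag{5}$$
The lower bound is attained by a prior on partial matchings with about $n(1-\gamma)/(1+\gamma)$ edges.

## Appendix

We begin with some elementary facts. By the Neyman–Pearson lemma,
$$\psi(q)=\int\min\{q\varphi(x-a),(1-q)\varphi(x)\}\,dx.$$
The function $\psi$ is concave, 1-Lipschitz and symmetric about $1/2$, and $\psi(0)=0$. Its derivative $\Phi(t(q)-a)-\Phi(-t(q))$ is strictly decreasing. By symmetry,
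$$\psi(q)=\mathbf E\min\{(1-q)\Lambda,q\}\le\mathbf E\min(\Lambda,q). \tag{6}$$

Put $\lambda(x)=e^{ax-a^2/2}$, so that $q\lambda(a+\xi)=e^{a(\Delta(q)+\xi)}$. Restricting the integral to $\{q\lambda\le1\}$ gives
$$\int\min\{q\varphi(x-a),\varphi(x)\}\,dx\ge q\,\Phi(-\Delta(q)),\qquad 0<q\le1. \tag{7}$$
Consequently,
$$\tfrac12\,q\,\Phi(-\Delta(q))\le\psi(q)\le2q\,\Phi(-\Delta(q)),\qquad0<q\le1/2. \tag{8}$$
For the upper bound in (8), use the threshold $t=a-\Delta(q)\ge\Delta(q)$. We have $\varphi(t)=q\varphi(\Delta(q))$, and Mills' ratio is decreasing, so $\Phi(-t)\le q\Phi(-\Delta(q))$.

The risks $R$ and $R^+$ equal the suprema of the Bayes risks over finitely supported priors. This follows from Sion's minimax theorem [18]. Indeed, the risk at each $\theta$ is an affine, weak\* continuous function of the map $x\mapsto(\mathbf P(\hat\eta_j=1\mid X=x))_j$, and these maps form a weak\* compact convex set.

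Finally, for each $U\subseteq[d]$ we fix a set $B(U)\in\mathcal F$ with $B(U)\subseteq U$ and $|B(U)|=\operatorname{rk}(U)$.

### Proof of Lemma 2.1

(i) Summing over the edges $(T,j)$, we have
$$J(\mu)=\sum_{(T,j)}\min_t\{\mu(T+j)\Phi(t-a)+\mu(T)\Phi(-t)\}=\min_{\mathbf t}\mathbf E_\mu\ell_{\mathbf t}(S). \tag{9}$$
The pairs of error probabilities of all tests between $\mathcal N(0,1)$ and $\mathcal N(a,1)$ form a compact convex set. Each pair is dominated by that of a threshold test. The average load is bilinear in $\mu$ and in the collection of pairs assigned to the edges.

The minimax theorem therefore gives $\mu^*$ and $\mathbf t^*$ with $J(\mu^*)=L$ and $\ell_{\mathbf t^*}(S)\le L$ for all $S$. Together with (9), this proves (i). It also shows that
$$\ell_{\mathbf t^*}(S)=L\ \text{ if }\mu^*(S)>0,\qquad t^*(T,j)=\frac a2+\frac1a\log\frac{\mu^*(T)}{\mu^*(T+j)}, \tag{10}$$
where the second identity holds on every edge with an endpoint of positive mass.

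(ii) Let $S$ have the law of $W_p$ conditioned on $W_p\in\mathcal F'$. Then $q_j=\mathbf P(j\in S\mid S-j)$ equals $p$ if $S\cup\{j\}\in\mathcal F'$, and $0$ otherwise. Hence $\psi(q_j)=\Psi(p)q_j$, and $J=\Psi(p)\mathbf E|S|$. For the last claim, take $p=1/2$ and let $\mathcal F'$ be the family of subsets of a member of size $s$.

(iii) For $u,v>0$,
$$\int\min\{u\varphi(x-a),v\varphi(x)\}\,dx=\sqrt{uv}\;e^{-a^2/8}\,\mathbf E\,e^{-|a\xi+\log(u/v)|/2}.$$
By symmetry and unimodality, the expectation is largest when $u=v$. The integral is therefore at most $2\sqrt{uv}\,\Phi(-a/2)$. For fixed $u,v$ and $a\to\infty$, the expectation is equivalent to $4/(a\sqrt{2\pi})$, so the bound is asymptotically attained. It remains to use (9) and
$$\lambda_{\max}=\max_\mu\sum_{(T,j)}2\sqrt{\mu(T)\mu(T+j)}. \tag{11}$$
∎

### Proof of Theorem 2.2

*Lower bounds.* Let $S\sim\mu^*$ and $\theta_j=aI(j\in S)$. Even if $S-j$ is revealed, the error probability at coordinate $j$ is at least $\mathbf E\psi(\mathbf P(j\in S\mid S-j))$. Hence $R^+\ge L$.

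For the same prior, the probability of wrong recovery is minimized by the posterior mode. If the mode is $S$, then $S$ has at least the posterior mass of each of its neighbors. By (10), this means that $X_j\ge t^*(S-j,j)$ for $j\in S$ and $X_j\le t^*(S,j)$ for $j\notin S$. When $S$ is the true support, these $d$ events are independent, and their failure probabilities sum to $\ell_{\mathbf t^*}(S)=L$. So the mode is correct with probability at most $e^{-L}$.

*Upper bound.* The idea is that the signals exceeding $\tau$ form an observed random member of $\mathcal F$, up to false exceedances of small entropy.

Fix a finitely supported prior on $\Theta^+(\mathcal F,a)$. Let $S=S(\theta)$, and let $\rho_j$ be the Bayes error at coordinate $j$. Put
$$\delta=\Phi(-\tau)\le1/2,\qquad\pi=\Phi(a-\tau)\le1-\delta,\qquad H=d\,h(\delta)\ge d\delta.$$
Define
$$Y_j=I(X_j\ge\tau),\qquad T_j=Y_jI(j\in S),\qquad Z_j=Y_jI(j\notin S).$$
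Let $V=(V_1,\dots,V_d)$ be i.i.d. uniform on $[0,1]$ and independent of everything else. Let $\mathcal G_j$ be the $\sigma$-field generated by $V$ and the $Y_i$ with $V_i<V_j$. Let $\mathcal H_j\supseteq\mathcal G_j$ be generated by $V$ and the pairs $(T_i,Z_i)$ with $V_i<V_j$. Set
$$q_j=\mathbf P(j\in S\mid\mathcal G_j),\qquad r_j=\mathbf P(Y_j=1\mid\mathcal G_j),\qquad r_j'=\mathbf P(Y_j=1\mid\mathcal H_j).$$
Given $\theta$, the variable $X_j$ is independent of $\mathcal H_j$.

*Step 1.* We have $r_j\ge\pi q_j$ and $1-r_j\ge(1-\delta)(1-q_j)\ge\pi(1-q_j)$. So the test $I(X_j\ge t(r_j))$ has conditional error probability, given $\mathcal G_j$, at most
$$q_j\Phi(t(r_j)-a)+(1-q_j)\Phi(-t(r_j))\le\psi(r_j)/\pi.$$
For each value of $V$ this test is a function of $X$. Therefore $\pi\rho_j\le\mathbf E[\psi(r_j)\mid V]$. For $\epsilon\in(0,1)$ and $I_j=I(V_j\ge1-\epsilon)$, it follows that
$$\epsilon\pi\sum_j\rho_j\le\sum_j\mathbf E[I_j\psi(r_j)]. \tag{12}$$

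*Step 2.* Let $\mathrm{kl}(r',r)$ be the Kullback–Leibler divergence between Bernoulli laws, and let $\mathrm{Ent}$ denote Shannon entropy. The chain rule, applied in the order given by $V$, yields
$$\sum_j\mathbf E\,\mathrm{kl}(r_j',r_j)=\sum_j\big[\mathrm{Ent}(Y_j\mid\mathcal G_j)-\mathrm{Ent}(Y_j\mid\mathcal H_j)\big]\le\mathrm{Ent}(Y)-\mathrm{Ent}(Y\mid Z).$$
The right-hand side is at most $\mathrm{Ent}(Z)\le H$.

For a fixed threshold $t$, the quantity $\{r\Phi(t-a)+(1-r)\Phi(-t)\}^{1/2}$ is a weighted Euclidean norm of $(\sqrt r,\sqrt{1-r})$ with weights at most 1. Take $t=t(r')$ and use the triangle inequality. Since the squared Hellinger distance is at most the divergence, we get
$$\sqrt{\psi(r)}\le\sqrt{\psi(r')}+\sqrt{\mathrm{kl}(r',r)}.$$
By Minkowski's inequality,
$$\Big(\sum_j\mathbf E[I_j\psi(r_j)]\Big)^{1/2}\le\Big(\sum_j\mathbf E[I_j\psi(r_j')]\Big)^{1/2}+\sqrt H. \tag{13}$$

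*Step 3.* Since $\mathbf P(Z_j=1\mid\mathcal H_j)\le\delta$, we have $\psi(r_j')\le\psi(\mathbf P(T_j=1\mid\mathcal H_j))+\delta$.

For $v\in(0,1)$, let $T^v=\{i:T_i=1,\ V_i<v\}$. This is a subset of $S$, so $T^v\in\mathcal F$ by heredity. The variable $V_j$ is independent of $(T_j,T^v-j)$. Given $V_j=v$, the set $T^v-j$ is determined by $\mathcal H_j$. Jensen's inequality gives
$$\mathbf E\big[\psi(\mathbf P(T_j=1\mid\mathcal H_j))\mid V_j=v\big]\le\mathbf E\,\psi\big(\mathbf P(T_j=1\mid T^v-j)\big).$$
Now $\mathbf P(j\in T^v\mid T^v-j)=v\,\mathbf P(T_j=1\mid T^v-j)$, and $\psi(x)\le\psi(vx)/v$ by concavity. So the right-hand side, summed over $j$, is at most $L/v$. Integrating over $v\in[1-\epsilon,1]$, we find
$$\sum_j\mathbf E[I_j\psi(r_j')]\le\epsilon\,(L+H)/(1-\epsilon). \tag{14}$$

Inequalities (12)–(14) give
$$\Big(\pi\sum_j\rho_j\Big)^{1/2}\le\Big(\frac{L+H}{1-\epsilon}\Big)^{1/2}+\Big(\frac H\epsilon\Big)^{1/2}.$$
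Choose $\epsilon=H^{1/3}/\{(L+H)^{1/3}+H^{1/3}\}$. Then
$$\pi\sum_j\rho_j\le\{(L+H)^{1/3}+H^{1/3}\}^3\le(L^{1/3}+2H^{1/3})^3.$$
The prior was arbitrary, so (2) follows. ∎

The same argument gives a bound for signals of either sign.

**Lemma A.1.** *For any hereditary $\mathcal F$ and any $a>0$, we have $R\le C\,(L+d\,\Phi(-a))$.*

*Proof.* Repeat the preceding proof with $|X_j|$ in place of $X_j$. Take $\tau=a+1$, $\pi=\Phi(-1)$ and $\delta=2\Phi(-a-1)<1/2$. The test $I(|X_j|\ge t)$ has error probabilities at most $2\Phi(-t)$ and $\Phi(t-a)$. So Step 1 acquires a factor 2, and nothing else changes. Hence $R\le C(L+d\,h(\delta))$.

Finally, $\delta\le2e^{-a}\Phi(-a)$ and $h(\delta)\le\delta\log(e/\delta)\le C(1+a^2)\delta$. Thus $h(\delta)\le C\Phi(-a)$. ∎

The next lemma is the global lower bound.

**Lemma A.2.** *For any $p\in(0,1]$, we have $R^+\ge c\,M(p)\,\Phi(-\Delta(p))$.*

*Proof.* If $a<2$, then $R^+\ge L\ge s\Phi(-1)$, which suffices. Assume that $a\ge2$.

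Obtain $S$ from $B(W_p)$ by deleting each element independently with probability $1/2$, and let $\theta_j=aI(j\in S)$. Then
$$k:=\mathbf E|S|=M(p)/2,\qquad\mathbf P(U\subseteq S)\le p^{|U|}\quad\text{for all }U\subseteq[d].$$
We bound from both sides the Kullback–Leibler divergence $K$ of the marginal law of $X$ from $\mathcal N(0,I_d)$. Put
$$G(q)=\mathbf E\log(1+q\lambda(a+\xi)),\qquad g(z)=\mathbf E(z+\xi)_+=\int_{-\infty}^z\Phi(u)\,du.$$
Then
$$a\,g(\Delta(q))\le G(q)\le a\,g(\Delta(q))+1. \tag{15}$$

*Step 1.* Let $S'$ be an independent copy of $S$. We have $K=\mathbf E\log\mathbf E_{S'}\prod_{j\in S'}\lambda(X_j)$. Apply Jensen's inequality to the observations outside $S$, for which $\lambda(X_j)$ has mean 1. This gives
$$K\le\mathbf E\log\mathbf E_{S'}\prod_{j\in S\cap S'}\lambda(X_j)\le\mathbf E\log\sum_{U\subseteq S}p^{|U|}\prod_{j\in U}\lambda(X_j)=k\,G(p). \tag{16}$$

*Step 2.* Take $V$ as before, and set $A_v=\{i:V_i<v\}$. Define
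$$q_j(v)=\mathbf P\big(j\in S\mid A_v-j,\ (X_i)_{i\in A_v-j}\big).$$
The random deletion ensures that $q_j(v)\le1/2$. Also, $\sum_j\mathbf Eq_j(v)=k$.

Let $\kappa(q)$ be the divergence of $q\,\mathcal N(a,1)+(1-q)\,\mathcal N(0,1)$ from $\mathcal N(0,1)$. The chain rule in the order given by $V$ yields
$$K=\int_0^1\sum_j\mathbf E\,\kappa(q_j(v))\,dv.$$
The Donsker–Varadhan inequality with the nonnegative test function $\log(1+q\lambda)$ gives
$$\kappa(q)\ge qG(q)-\log(1+q)\ge q\,(G(q)-1).$$
Define probability measures on $\mathbb R$ by
$$\nu_v(\cdot)=\frac1k\sum_j\mathbf E\big[q_j(v)\,I\big(\Delta(q_j(v))\in\cdot\,\big)\big],\qquad\nu=\int_0^1\nu_v\,dv,$$
where terms with $q_j(v)=0$ contribute nothing. By (15) and (16),
$$\int g\,d\nu\le g(\Delta(p))+2/a. \tag{17}$$

*Step 3.* For each fixed set $A$, heredity makes the law of $S\cap A$ a prior on $\mathcal F$. Its Bayes risk is
$$\sum_{j\in A}\mathbf E\,\psi\big(\mathbf P(j\in S\mid(X_i)_{i\in A-j})\big)\le R^+.$$
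Averaging over $A=A_v$, we obtain $v\sum_j\mathbf E\psi(q_j(v))\le R^+$.

Put $r=2R^+/k$. By (8) and Markov's inequality, $\nu_v((-\infty,z])\le r/(v\Phi(-z))$. Using $\min(1,x)\le\sqrt x$ and integrating over $v$, we get
$$\nu((-\infty,z])\le2\sqrt{r/\Phi(-z)}.$$
Hence, for any $z_1\ge1$,
$$\int g\,d\nu=\int\Phi(z)\,\nu((z,\infty))\,dz\ge g(z_1)-2\sqrt r\int_{-\infty}^{z_1}\frac{\Phi(z)\,dz}{\sqrt{\Phi(-z)}}\ge g(z_1)-\frac{C\sqrt r}{z_1\sqrt{\Phi(-z_1)}}. \tag{18}$$
The last inequality holds because the integral is finite and, by l'Hôpital's rule, equivalent to $2z_1^{-1}\Phi(-z_1)^{-1/2}$ as $z_1\to\infty$.

Take $z_0=\max(\Delta(p),1)$ and $z_1=z_0+4/z_0$. Then $z_0\le a/2$, so that $2/a\le1/z_0$. Also,
$$g(z_1)-g(\Delta(p))\ge(z_1-z_0)/2=2/z_0.$$
Comparing (17) with (18) gives $r\ge c\,\Phi(-z_1)$. Since $z_1^2-z_0^2\le24$, we have $\Phi(-z_1)\ge c\,\Phi(-z_0)$. Finally, $\Phi(-z_0)\ge\Phi(-1)\Phi(-\Delta(p))$. As $R^+=rM(p)/4$, the lemma follows. ∎

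### Proof of Theorem 2.1

Put $p=\Phi(-a)$. Since $p\le e^{-a^2/2}$, we have $\Delta(p)\le0$, and Lemma A.2 gives $R^+\ge cN$. Together with $R^+\ge L$, this proves the lower bound.

For the upper bound, we use half of the observations to screen the other half, and then apply Lemma A.1. Let $A$ contain each index independently with probability $1/2$. Define
$$Y=\{j\in A:|X_j|\ge a\},\qquad D_j=\{j\in B(Y\cup\{j\})\},\qquad\mathcal C=\{j\notin A:D_j\text{ occurs}\}.$$
The set $\mathcal C$ is a function of $A$ and $(X_i)_{i\in A}$.

Fix $\theta\in\Theta(\mathcal F,a)$ with support $S$. The event $D_j$ depends only on $Y-j$, so it is independent of $(X_j,I(j\in A))$. Moreover, $j\in B(Y)$ if and only if $j\in Y$ and $D_j$ occurs.

Each $j\notin S$ belongs to $Y$ independently with probability $p$. By heredity, $B(Y)\setminus S\in\mathcal F$. Therefore
$$p\sum_{j\notin S}\mathbf P(D_j)=\mathbf E|B(Y)\setminus S|\le\mathbf E\operatorname{rk}(Y\setminus S)\le N.$$
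Each $j\in S$ belongs to $Y$ with probability at least $1/4$. Since $Y\cap S\in\mathcal F$, we have $|B(Y)|\ge|Y\cap S|$. Therefore
$$\frac14\sum_{j\in S}\mathbf P(D_j^c)\le\mathbf E|(Y\cap S)\setminus B(Y)|\le\mathbf E|B(Y)\setminus S|\le N.$$
We also have $p|S|=\mathbf E|S\cap W_p|\le N$. These three bounds imply
$$\mathbf E|S\setminus(A\cup\mathcal C)|\le2N,\qquad p\,\mathbf E|\mathcal C|\le N. \tag{19}$$

Set $\hat\eta_j=0$ for $j\notin A\cup\mathcal C$. Given $A$ and $(X_i)_{i\in A}$, the observations indexed by $\mathcal C$ follow the original model with the hereditary family $\{T\in\mathcal F:T\subseteq\mathcal C\}$. The local risk of this family is at most $L$. Lemma A.1 thus provides a selector on $\mathcal C$ with conditional risk at most $C(L+p|\mathcal C|)$.

By (19), the expected number of errors outside $A$ is at most $C(L+N)$. Exchanging the roles of $A$ and its complement defines $\hat\eta_j$ for $j\in A$, with the same bound. ∎

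### Proof of Theorem 2.3

The lower bound is Lemma A.2. For the upper bound, fix $\mu$ and let $U_1,\dots,U_d$ be i.i.d. uniform on $[0,1]$ and independent of $\Lambda$. Generate $S\sim\mu$ sequentially, by including $j$ when $U_j\le p_j$, where $p_j=\mathbf P(j\in S\mid S\cap[j-1])$. Jensen's inequality and (6) give
$$J(\mu)\le\sum_j\mathbf E\psi(p_j)\le\sum_j\mathbf P(U_j\le p_j,\ U_j\le\Lambda)=\mathbf E\,|S\cap\{j:U_j\le\Lambda\}|\le\mathbf EM(\Lambda).$$
The median of $\Lambda$ is $e^{-a^2/2}$, so $N\le M(e^{-a^2/2})\le2\mathbf EM(\Lambda)$. By Theorem 2.1, $R\le C\,\mathbf EM(\Lambda)$.

The function $M$ is continuous and nondecreasing, with $M(0)=0$ and $M(1)=s$. Hence $\mathbf P(M(\Lambda)\ge x)\le\min(1,w/x)$ for $0<x\le s$. Integration over $x$ gives $\mathbf EM(\Lambda)\le w\log(es/w)$. ∎

### Proof of Theorem 3.1

Put $p=s/d$. Lemma A.2 and (8) give $R^+\ge cM(p)\Psi(p)=c\,\omega R^+_{\rm sep}$.

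For the upper bound, note that $\operatorname{rk}$ is subadditive. Splitting $W_u$ at random into $\lceil u/p\rceil$ parts shows that $M(u)\le2\omega du$ for $u\ge p$. For $u\le p$, we have $M(u)\le\min(du,\omega s)$. Thus, for all $u>0$,
$$M(u)\le\min(du,\omega s)+\min(2\omega du,s).$$
The density of $\Lambda$ at $u$ is at most $a^{-1}\varphi(a/2)u^{-3/2}$, and $\int_0^\infty\min(xu,y)u^{-3/2}du=4\sqrt{xy}$. By Theorem 2.3,
$$R^+\le C\sqrt{\omega sd}\;a^{-1}\varphi(a/2).$$
As $a\to\infty$, we have $a^{-1}\varphi(a/2)\sim\Phi(-a/2)/2$. The proof of Lemma 2.1(iii) gives $R^+_{\rm sep}\sim2\sqrt{s(d-s)}\,\Phi(-a/2)$. The result follows, since $s\le d/2$. ∎

### Proof of Theorem 3.2

We decompose the matroid into uniformly dense minors and bound the size of a span. Both devices are familiar from prophet inequalities and contention resolution; see [6, 11].

We use two theorems of Edmonds [17, Chapter 40]. Every $x\in\mathcal P$ satisfies $x(U):=\sum_{j\in U}x_j\le\operatorname{rk}(U)$. For nonnegative weights $c_j$,
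$$\max_{y\in\mathcal P}\sum_jc_jy_j=\int_0^\infty\operatorname{rk}\{j:c_j>u\}\,du.$$

Let $x$ attain the maximum in (3). Decreasing a coordinate keeps a point in $\mathcal P$, so $x_j\le1/2$ for all $j$. Let $p_1<\dots<p_m$ be the distinct values of the $x_j$. Put $E_i=\{j:x_j=p_i\}$ and $U_i=E_1\cup\dots\cup E_i$, with $U_0=\emptyset$.

By first-order optimality, $x$ maximizes $\sum_jc_jy_j$ over $\mathcal P$ for $c_j=\psi'(x_j)\ge0$. Also, $\sum_jc_jx_j=\int_0^\infty x(\{j:c_j>u\})\,du$. Since $\psi'$ is strictly decreasing, comparison of the two integrals gives $x(U_i)=\operatorname{rk}(U_i)$ for $i<m$.

Let $\mathcal M_i$ be the matroid on $E_i$ obtained by restricting to $U_i$ and contracting $U_{i-1}$. Its rank function satisfies
$$\operatorname{rk}_i(U)=\operatorname{rk}(U\cup U_{i-1})-\operatorname{rk}(U_{i-1})\ge p_i|U|,\qquad U\subseteq E_i. \tag{20}$$
Independently for each $i$, draw $S_i$ from the law of $W_{p_i}\cap E_i$ conditioned on being an independent set of $\mathcal M_i$. The union of the $S_i$ belongs to $\mathcal F$. As in Lemma 2.1(ii), its law $\mu$ satisfies $J(\mu)=\sum_i\Psi(p_i)\mathbf E|S_i|$, where a term with $p_i=0$ is omitted.

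Let $\operatorname{cl}(S_i)$ be the span of $S_i$ in $\mathcal M_i$. For $j\in E_i\setminus\operatorname{cl}(S_i)$, we have $\mathbf P(j\in S_i\mid S_i-j)=p_i$. By (20), $p_i|\operatorname{cl}(S_i)|\le|S_i|$. Hence
$$\mathbf E|S_i|\ge p_i\,\mathbf E\big(|E_i|-|\operatorname{cl}(S_i)|\big)\ge p_i|E_i|-\mathbf E|S_i|.$$
It follows that $L\ge\frac12\sum_i|E_i|\psi(p_i)=\frac12R^+_{\rm sep}$.

For sharpness, take $s=1$ and $d\ge2$, and let $a\to\infty$. The graph of $\mathcal F$ is a star, with $\lambda_{\max}=\sqrt d$. Theorem 4.2(i), proved below, and Lemma 2.1(iii) give $R^+\sim\sqrt d\,\Phi(-a/2)$. On the other hand, $R^+_{\rm sep}\sim2\sqrt{d-1}\,\Phi(-a/2)$. Now let $d\to\infty$. ∎

### Proof of Theorem 4.1

Since $M(p_\varepsilon)=\varepsilon s$, Theorem 2.3 gives
$$c\,\varepsilon\,\Phi(-\Delta(p_\varepsilon))\le R/s\le C\,\{\varepsilon+\Phi(-\Delta(p_\varepsilon))\}.$$
So $R/s\to0$ if and only if $\Delta(p_\varepsilon)\to\infty$ for every $\varepsilon$.

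With $b=\sqrt{2\log(1/p)}$, we have $\Delta(p)=(a-b)(a+b)/(2a)$. This is negative if $a<b$, and lies between $(a-b)/2$ and $a-b$ otherwise. Therefore
$$\Delta(p)\to\infty\iff a-\sqrt{2\log(1/p)}\to\infty, \tag{21}$$
which completes the proof. ∎

### Proof of Theorem 4.2

Put $\Delta_1=\Delta(1/d)\le a/2$. Consider the prior with mass $1/2$ at $\emptyset$ and mass $1/(2d)$ at each singleton. By (9) and (7),
$$L\ge\tfrac12\Phi(-\Delta_1). \tag{22}$$

(i) By (21), $\Delta_1\to\infty$. Take $b=\Delta_1/4$ and $\tau=a-b\ge 7a/8$. Since $\log d=a^2/2-a\Delta_1$, we eventually have
$$d\,h(\Phi(-\tau))\le Ca^2d\,e^{-\tau^2/2}\le Ca^2e^{-3a\Delta_1/4}.$$
By (22), $L\ge c\,a^{-1}e^{-a\Delta_1/4}$. Thus $d\,h(\Phi(-\tau))=o(L)$, and (2) gives $R^+/L\to1$.

We turn to $Q^+$. Passing to subsequences, we may assume that $L\to L_\infty\in[0,\infty]$. If $L_\infty$ is $0$ or $\infty$, the result follows from $1-e^{-L}\le Q^+\le\min(1,R^+)$. Assume that $0<L_\infty<\infty$.

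For all $T\in\mathcal F$ and $j\notin T$, let $t(T,j)$ be the projection of $t^*(T,j)$ onto $[a/4,\tau]$. This increases each load by at most $s\Phi(-3a/4)+d\Phi(-\tau)$. That quantity is $o(L)$, because $L\ge s\Phi(-a/2)$. Hence $\max_{T\in\mathcal F}\ell_{\mathbf t}(T)\le L_\infty+o(1)$.

Fix $\epsilon\in(0,1)$, take $V$ as before, and put $Y=\{j:X_j\ge\tau,\ V_j>\epsilon\}$. If $Y\in\mathcal F$, select
$$Y\cup\{j\notin Y:X_j\ge t(Y,j)\}.$$
Otherwise, select nothing.

Let $\theta\in\Theta^+(\mathcal F,a)$ have support $S$, and put $T=Y\cap S\in\mathcal F$. The selection is correct if
$$X_j<t(T,j)\ \text{ for all }j\notin S,\qquad X_j\ge t(T,j)\ \text{ for all }j\in S\setminus T.$$
Indeed, the first condition forces $Y=T$, since all thresholds are at most $\tau$. Given $T$, these events are independent. Denote their conditional failure probabilities by $e_j$.

For $j\notin S$, we have $e_j\le\Phi(-a/4)$. For $j\in S\setminus T$, we have $e_j\le\Phi(-b)/\epsilon$, since $\mathbf P(j\notin T)\ge\epsilon$. So the $e_j$ tend to 0 uniformly.

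For $j\in S$, the pair $(X_j,V_j)$ is independent of $T-j$, and $\mathbf P(j\in T)\ge(1-\epsilon)\Phi(b)$. Consequently,
$$\mathbf E\sum_{j\notin T}e_j\le\mathbf E\sum_{j\notin S}\Phi(-t(T,j))+\sum_{j\in S}\mathbf E\,\Phi\big(t(T-j,j)-a\big)\le\frac{\mathbf E\,\ell_{\mathbf t}(T)}{(1-\epsilon)\Phi(b)}.$$
By Jensen's inequality, the probability of a correct selection is at least
$$\mathbf E\prod_{j\notin T}(1-e_j)\ge\exp\Big(-\frac{L_\infty}{1-\epsilon}+o(1)\Big),$$
uniformly in $\theta$. Letting $\epsilon\to0$ and using $Q^+\ge1-e^{-L}$ completes the proof of (i).

(ii) If $L\to0$, then (22) and (21) give $a-\sqrt{2\log d}\to\infty$. Thus $R^+\to0$ by (i), and $R\to0$ by Theorem 2.1. The remaining implications follow from $R\ge R^+\ge Q^+\ge1-e^{-L}$. ∎

### Proof of (4)

The lower bound follows from $R^+\ge L\ge s\Phi(-a/2)$. We bound $L$ and $N$ from above.

Complete every chain by the endpoints $(0,1)$ and $(n+1,n)$. The $\ell_1$ lengths of the gaps between consecutive points then sum to $2n$. A gap of length $m$ contains at most $(m/2+1)^2-2\le m^2/2$ points that can be added to the chain. If $j$ lies in a gap of $T$ of length $m$, use
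$$2\sqrt{\mu(T)\mu(T+j)}\le\frac2m\,\mu(T)+\frac m2\,\mu(T+j).$$
Sum over all edges. The coefficient of $\mu(S)$ receives at most $2n$ from the points that can be added to $S$. It receives at most $2n$ from the points that can be deleted, since each gap of $S$ is adjacent to at most two of them. By (11) and Lemma 2.1(iii), $L\le4n\Phi(-a/2)$.

A chain of size $k\le2n-1$ is determined by two nondecreasing sequences in $[n]$. So there are at most $\binom{n+k-1}{k}^2\le(3en/k)^{2k}$ such chains. The union bound gives
$$M(p)\le\sum_{k\ge1}\min\{1,(3en\sqrt p/k)^2\}\le6en\sqrt p.$$
Hence $N\le6en\,e^{-a^2/4}\le Cn\Phi(-a/2)$. Theorem 2.1 now gives (4). ∎

### Proof of (5)

Write $\Psi_n=\Psi(1/n)$ and $t_y=(1-\gamma)a-a^{-1}\log y$. The Gaussian tail expansion gives, uniformly for $y$ in compact subsets of $(0,\infty)$,
$$\Phi(t_y-a)\sim(1-\gamma)y^{-\gamma}\Psi_n,\qquad n\Phi(-t_y)\sim\gamma y^{1-\gamma}\Psi_n,\qquad\Psi(y/n)\sim y^{-\gamma}\Psi_n.$$
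A matching with $k$ edges can be extended in $(n-k)^2$ ways.

For the lower bound on $L$, fix $x\in(0,1)$ and put $y=x/(1-x)^2$. Apply Lemma 2.1(ii) with $\mathcal F'=\mathcal F$ and $p=y/n$. The conditioned set $S$ satisfies
$$\mathbf E|S|\ge p\,\mathbf E(n-|S|)^2\ge p\,(n-\mathbf E|S|)^2,$$
which implies $\mathbf E|S|\ge xn$. Thus
$$L\ge(1+o(1))\,x^{1-\gamma}(1-x)^{2\gamma}\,n\Psi_n.$$

For the upper bound, fix $\epsilon>0$ and put $y(x)=(x+\epsilon)/((1-x)^2+\epsilon)$. On each edge of the graph of $\mathcal F$, use the threshold $t(T,j)=t_{y(|T|/n)}$. Uniformly in $x$, the load of a matching with $xn$ edges is
$$(1+o(1))\,n\Psi_n\big\{(1-\gamma)\,x\,y(x)^{-\gamma}+\gamma\,(1-x)^2y(x)^{1-\gamma}\big\}.$$
The expression in braces is at most $(x+\epsilon)^{1-\gamma}((1-x)^2+\epsilon)^\gamma$. Apply Lemma 2.1(i) and let $\epsilon\to0$. Together with the lower bound, this gives
$$L\sim n\Psi_n\max_{0\le x\le1}x^{1-\gamma}(1-x)^{2\gamma}.$$
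The maximum is attained at $x=(1-\gamma)/(1+\gamma)$ and equals the constant in (5).

Finally, take $\tau=a-\sqrt a$ in (2). Then $d\,h(\Phi(-\tau))=n^{2-r+o(1)}$, while $L=n^{1-(r-1)^2/(4r)+o(1)}$. Since $(r-1)^2/(4r)<r-1$, we obtain $R^+\sim L$. ∎
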